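# The Number of Stationary Values of Clustering Problems with $L_1$-norm

Claude

*Autonomous unpublished manuscript*

The values that the $L_1$-norm cluster function of $m$ points in $\mathbb R^n$ can take at its stationary points are counted. For two clusters and fixed $n\ge3$, the worst-case number is $\Theta(m^{2n})$ for critical points of the standard difference of convex representation. It is $\Theta(m^{2n-1})$ for both Clarke stationary and inf-stationary points. In this setting, therefore, Clarke stationarity saves a factor of order $m$, and no stronger necessary condition for local optimality saves more. For fixed $k\ge2$ and $n\ge3$, data sets are constructed on which the $k$-clustering problem has $\Omega(m^{kn-\lceil k/2\rceil})$ local minimum values.

***Keywords**: Cluster analysis, Nonsmooth optimization, DC programming, Stationary points, Lower bounds.*

## 1. Introduction

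Partitional clustering divides $m$ points of $\mathbb R^n$ into $k$ groups by minimizing the sum of their distances to $k$ centers. The objective is nonconvex, and large instances are handled by local search. A local method guarantees a stationarity condition. One measure of the strength of this guarantee is the number of different answers that it allows.

Bagirov and Taheri [1] represent the $L_1$-norm cluster function as a difference of convex (DC) functions. They smooth the first component with the aim of reaching Clarke stationary points, which satisfy a stronger condition than the criticality usually obtained in DC programming. They propose the still stronger inf-stationarity as the next goal. The three conditions are compared in [9]. A method for finding inf-stationary (directionally stationary) points is applied to $k$-medians in [7]. The hardness of testing stationarity for general piecewise affine functions is proved in [11].

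Less is known about the number of solutions to these conditions. The sum-of-squares problem has finitely many nontrivial local solutions [4]. It has $O(m^{kn})$ Voronoi partitions, and only $O(m^n)$ for $k=2$, where the clusters are separated by a hyperplane (see [8]). For the $L_1$-norm, the classical restriction of centers to the grid of data coordinates [12] gives $O(m^{kn})$ candidates. Planar problems with two clusters are studied algorithmically in [2], and the local minima of a related regression problem are counted in [10]. For $n\ge3$, we know of no earlier improvement of the exponent $kn$ in the $L_1$ case, and of no examples approaching it.

Here, we determine the exact order for two clusters. With $k$ and $n$ fixed, our contributions are as follows.

1. For $k=2$ there are $O(m^{2n-1})$ Clarke stationary values, with no general position assumption.
2. For $k\ge2$ and $n\ge3$ there can be $\Omega(m^{kn-\lceil k/2\rceil})$ local minimum values. This matches the upper bound when $k=2$, and it is then almost the square of the bound for the sum-of-squares problem.
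3. For $k\ge2$ and $n\ge3$ the worst-case number of critical values is $\Theta(m^{kn})$. The partial smoothing of [1] can create $\Omega(m^{kn})$ strict local minimizers.
4. The worst-case number of local minimum values is $\Theta(m^n)$ for two clusters when $n\le2$. It is also $\Theta(m^n)$, in every dimension, for the auxiliary problem of adding a second center.

Section 2 defines the problems and their stationary values. Upper bounds are proved in Section 3, and data sets with many local minimizers are constructed in Section 4. Section 5 treats critical points and partial smoothing, and Section 6 concludes.

We write $d(u,v)=\|u-v\|_1$, $\mathbf 1=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$. The sign function acts coordinatewise, with $\operatorname{sign}0=0$. The symbol $\partial$ denotes the Clarke subdifferential [3], which is the usual subdifferential for convex functions. Constants in $O$, $\Omega$ and $\Theta$ depend only on $k$ and $n$. We use the fact that, for fixed $D$, any $M$ hyperplanes divide $\mathbb R^D$ into $O(M^D)$ relatively open convex faces [5].

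## 2. Stationary Values of Clustering Problems

In this section, we recall the DC representations from [1] and record two elementary facts.

### 2.1. The Clustering and Auxiliary Clustering Problems

Let $A$ consist of $m$ points of $\mathbb R^n$. Repetitions are allowed, although the examples in Propositions 8 and 10 do not need them. For $x=(x^1,\dots,x^k)\in\mathbb R^{kn}$, the *cluster function* is

$$f_k(x)=\frac1m\sum_{a\in A}\min_j d(x^j,a)=g_k(x)-h_k(x),$$

where

$$g_k(x)=\frac1m\sum_{a\in A}\sum_{j=1}^k d(x^j,a),\qquad h_k(x)=\frac1m\sum_{a\in A}\max_j\sum_{l\ne j}d(x^l,a).\tag{1}$$

Let $r_a$ be the distance from $a$ to the nearest center in a solution of the $(k-1)$-clustering problem. The *auxiliary cluster function* is

$$\bar f_k(y)=\frac1m\sum_{a\in A}\min\{r_a,d(y,a)\}.$$

Its DC components are the averages of $r_a+d(y,a)$ and of $\max\{r_a,d(y,a)\}$.

A *median* of a cluster $S$ is a minimizer $y$ of $\sum_{a\in S}d(y,a)$. Equivalently, in each coordinate at most half of $S$ lies strictly on either side of $y$. If, in each coordinate, equally many points lie on the two sides and at least one point agrees with $y$, then $y$ is the unique median.

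**Proposition 1.** Given $x$, assign each data point to one of its nearest centers.

(a) If $x$ is a local minimizer of $f_k$, then each center is a median of its cluster. In particular, the clusters determine $f_k(x)$.

(b) If nearest centers are unique and each center is a median of its cluster, then $x$ is a local minimizer. It is strict if the medians are unique.

**Proof.** The cost of the fixed assignment is a convex function that majorizes $f_k$ and equals it at $x$. This gives (a). In case (b), the two functions coincide near $x$. ■

### 2.2. Three Stationarity Conditions

For $f=g-h$, a point $x$ is called

- *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$;
- *Clarke stationary* if $0\in\partial f(x)$;
- *inf-stationary* if $\partial h(x)\subseteq\partial g(x)$.

Each condition implies the preceding one [9]. Inf-stationarity says that all directional derivatives are nonnegative. For our piecewise affine functions, it is therefore equivalent to local minimality.

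Stationary points can form continua, so we count their values. Let $V_k^{\rm cr}(m,n)$, $V_k^{\rm Cl}(m,n)$ and $V_k^{\rm inf}(m,n)$ be the largest numbers of distinct values of $f_k$ at points of the three kinds, over all data sets of at most $m$ points in $\mathbb R^n$. Criticality refers to (1).

**Proposition 2.** We have $V_k^{\rm inf}\le V_k^{\rm Cl}\le V_k^{\rm cr}=O(m^{kn})$. The function $\bar f_k$ has $O(m^n)$ critical values.

**Proof.** Consider the $O(m)$ hyperplanes

$$x_i^j=a_i,\qquad \langle\sigma,x^j-a\rangle=\langle\sigma',x^l-a\rangle,\tag{2}$$

where $a\in A$, $j\ne l$ and $\sigma,\sigma'\in\{\pm1\}^n$. On each face of their arrangement, the distances $d(x^j,a)$ are affine and the signs of $d(x^j,a)-d(x^l,a)$ are constant. Hence $g_k$ and $h_k$ are affine there.

At a critical point, a common subgradient gives the slope of both functions along the relatively open face containing that point. Thus $f_k$ is constant on this face, and each face supplies at most one critical value.

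For $\bar f_k$, use the hyperplanes $y_i=a_i$ and $\langle\sigma,y-a\rangle=r_a$ in $\mathbb R^n$. ■

## 3. Upper Bounds for Two Clusters

Throughout this section, $k=2$ and $x=(y,z)$. The *pattern* of $x$ is the vector with entries

$$p_a(x)=\operatorname{sign}\big(d(y,a)-d(z,a)\big),\qquad a\in A.$$

### 3.1. Clarke Stationary Values

First, we reduce the counting of values to the counting of patterns.

**Proposition 3.** Let $x$ be Clarke stationary for $f_2$. There are $s_a\in\partial d(\cdot,a)(z)$ and $\theta_a\in[0,1]$ such that

$$\sum_{a\in A}\theta_as_a=0,\qquad \theta_a=1\ \text{ if }p_a(x)=1,\qquad \theta_a=0\ \text{ if }p_a(x)=-1.\tag{3}$$

Moreover, Clarke stationary points with the same pattern have the same value.

**Proof.** The subdifferential of a sum is contained in the sum of the subdifferentials. That of a finite minimum is contained in the convex hull of the subdifferentials of the active functions [3, Section 2.3]. These rules give (3), together with $\sum_a(1-\theta_a)s'_a=0$ for some $s'_a\in\partial d(\cdot,a)(y)$. Hence $x$ minimizes the convex function

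$$G(y',z')=\frac1m\sum_{a\in A}\big[(1-\theta_a)d(y',a)+\theta_ad(z',a)\big].$$

If $x'$ has the same pattern, then $f_2(x)=G(x)\le G(x')=f_2(x')$. If $x'$ is also Clarke stationary, the opposite inequality follows by symmetry. ■

The next proposition is the main step. On suitable cones, it replaces the condition that $z$ is *closer* than $y$ by the condition that the distance to $z$ is *larger* than another quantity. This will turn minima into maxima.

A *chamber* is a connected component of the complement in $\mathbb R^n$ of the hyperplanes $\langle\sigma,v\rangle=0$, $\sigma\in\{\pm1\}^n$.

**Proposition 4.** For each chamber $K$, there are a nonzero vector $E\in\mathbb Z^{2n}$ and functions $P,Q:\mathbb R^{2n}\to\mathbb R$ with the following properties. Both functions are maxima of finitely many rational linear forms, both are constant along lines parallel to $E$, and

$$\operatorname{sign}(\|y\|_1-\|z\|_1)=\operatorname{sign}\big(\|z\|_1+Q(x)-P(x)\big)\quad\text{whenever }y-z\in K.\tag{4}$$

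**Proof.** Choose an integer vector $w\in K$ and put

$$\Sigma=\{\sigma\in\{\pm1\}^n:\langle\sigma,w\rangle>0\},\qquad D(v)=\max_{\sigma\in\Sigma}\langle\sigma,v\rangle.$$

Then $\|v\|_1=\max\{D(v),D(-v)\}$. If $y-z\in K$, then $\langle\sigma,y\rangle>\langle\sigma,z\rangle$ for all $\sigma\in\Sigma$, and so

$$D(y)>D(z),\qquad D(-z)>D(-y).\tag{5}$$

Let $L=\|w\|_1+1$ and $E=(-Lw,w)$. Define on $\mathbb R^{2n}$

$$t(x)=\max_{\sigma\in\Sigma}\min_{\sigma'\in\Sigma}\frac{\langle\sigma,y\rangle+\langle\sigma',z\rangle}{L\langle\sigma,w\rangle-\langle\sigma',w\rangle},\qquad \rho(x)=D\big(-z-t(x)w\big).$$

Substitution gives $t(x+\lambda E)=t(x)-\lambda$, and hence $\rho(x+\lambda E)=\rho(x)$.

All denominators are positive. Therefore $t(x)$ has the sign of the max-min of the numerators, which is $D(y)-D(-z)$. Since $\lambda\mapsto D(-z-\lambda w)$ is strictly decreasing,

$$\operatorname{sign}\big(D(-z)-\rho(x)\big)=\operatorname{sign}t(x)=\operatorname{sign}\big(D(y)-D(-z)\big).\tag{6}$$

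For $y-z\in K$, relations (5) and (6) give three cases.

- If $D(y)>D(-z)$, then $\|y\|_1\ge D(y)>\|z\|_1$ and $\|z\|_1\ge D(-z)>\rho(x)$.
- If $D(y)=D(-z)$, then $\|y\|_1=\|z\|_1=D(-z)=\rho(x)$.
- If $D(y)<D(-z)$, then $\|y\|_1<D(-z)=\|z\|_1<\rho(x)$.

Thus $\|y\|_1-\|z\|_1$ and $\|z\|_1-\rho(x)$ have the same sign.

Differences of finite maxima of rational linear forms are closed under sums and rational multiples. They are also closed under maxima, and hence minima, because

$$\max\{P_1-Q_1,P_2-Q_2\}=\max\{P_1+Q_2,P_2+Q_1\}-(Q_1+Q_2).$$

So $\rho=P-Q$ for two such maxima $P$ and $Q$. Compose both with the orthogonal projection onto $E^\perp$, which is rational. This leaves their difference unchanged and makes both constant along $E$. ■

We now count patterns by the subgradients of one convex function. Encoding separable subsets by sums of vectors is familiar from the $k$-set polytope [6]. Here, stationarity will confine these sums to a slab of bounded width.

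**Proposition 5.** For every fixed $n\ge1$, we have $V_2^{\rm Cl}(m,n)=O(m^{2n-1})$.

**Proof.** By Proposition 3, it suffices to count the patterns of Clarke stationary points.

If $y-z$ is in no chamber, then $x$ lies in one of $2^{n-1}$ hyperplanes of $\mathbb R^{2n}$. Each of these meets $O(m^{2n-1})$ faces of the arrangement (2), and the pattern is constant on a face. It remains to treat points with $y-z$ in a fixed chamber $K$.

Take $E,P,Q$ from Proposition 4 and write

$$\Phi(x)=\max\{\|z\|_1+Q(x),\,P(x)\}=\max_{\gamma\in\Gamma}\langle\gamma,x\rangle.\tag{7}$$

Here $\Gamma$ is a finite subset of $q^{-1}\mathbb Z^{2n}$ for some positive integer $q$. Neither $\Gamma$ nor $q$ depends on $A$. With $\hat a=(a,a)$, define

$$\Psi(x)=\sum_{a\in A}\Phi(x-\hat a).$$

When $y-z\in K$, relation (4) shows that $p_a(x)$ is the sign of the first entry of the maximum in (7) minus the second, both evaluated at $x-\hat a$.

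*Step 1: Labels.* Let $x$ be Clarke stationary with $y-z\in K$, and take $\theta_a,s_a$ from (3). At $x-\hat a$, the first entry is active if $\theta_a>0$, and the second is active if $\theta_a<1$. Choose $\eta_a\in\partial Q(x-\hat a)$ and $\zeta_a\in\partial P(x-\hat a)$. Then

$$\xi_a=\theta_a\big((0,s_a)+\eta_a\big)+(1-\theta_a)\zeta_a\in\partial\Phi(x-\hat a).$$

Both $\eta_a$ and $\zeta_a$ are orthogonal to $E$. Hence (3) gives $\sum_a\langle\xi_a,E\rangle=0$.

Each $\xi_a$ is a convex combination of vectors of $\Gamma$ that are active at $x-\hat a$. Consequently, one selection of active vectors $(\gamma_a)_{a\in A}$ has $\sum_a\langle\gamma_a,E\rangle\le0$, and another has this sum nonnegative. Pass from the first selection to the second by changing one vector at a time. Along the way we meet a selection for which $\xi=\sum_a\gamma_a$ satisfies

$$|\langle\xi,E\rangle|\le2\max_{\gamma\in\Gamma}|\langle\gamma,E\rangle|.\tag{8}$$

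Call this $\xi$ the label of $x$. It belongs to $q^{-1}\mathbb Z^{2n}$ and has coordinates of size $O(m)$. Choose $i$ with $E_i\ne0$. Once the other $2n-1$ coordinates of $\xi$ are fixed, (8) leaves $O(1)$ choices for $\xi_i$. There are therefore $O(m^{2n-1})$ labels.

*Step 2: Patterns with a given label.* For a label $\xi$, let $X_\xi$ be the set of minimizers of $\Psi-\langle\xi,\cdot\rangle$. If $x$ receives this label through the selection $(\gamma_a)$, then

$$\Psi(x')-\langle\xi,x'\rangle=\text{const}+\sum_{a\in A}\big[\Phi(x'-\hat a)-\langle\gamma_a,x'-\hat a\rangle\big].$$

Every bracket is nonnegative and vanishes at $x'=x$. Thus every point with label $\xi$ lies in $X_\xi$. Fixing one such selection, we also obtain

$$X_\xi=\{x':\langle\gamma-\gamma_a,x'-\hat a\rangle\le0\ \text{ for all }a\in A,\ \gamma\in\Gamma\}.$$

At most $|\Gamma|^2$ different normals occur here, and only the strongest inequality for each normal is needed. So $X_\xi$ is a polyhedron with at most $2^{|\Gamma|^2}$ nonempty faces.

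Fix $a$. Evaluate either entry of the maximum in (7) at $x'-\hat a$ and subtract $\langle\gamma_a,x'-\hat a\rangle$. This gives two convex functions of $x'$ whose maximum is zero on $X_\xi$. A nonpositive convex function on a convex set vanishes identically if it vanishes at a relative interior point. Hence, on the relative interior of a face of $X_\xi$, each of the two functions is either identically zero or everywhere negative, and at least one is zero. The sign of their difference is constant there.

It follows that each label accounts for at most $2^{|\Gamma|^2}$ patterns. Summing over labels and chambers completes the proof. ■

### 3.2. Local Minimum Values in the Plane

In the plane there are fewer local minimum values. We use the shape of the planar $L_1$ bisector and the dependence of medians on cluster sizes. Related ideas underlie the algorithm in [2].

**Proposition 6.** We have $V_2^{\rm inf}(m,2)=O(m^2)$.

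**Proof.** By Proposition 1(a), it suffices to count the sets $S=\{a:d(y,a)<d(z,a)\}$ at local minimizers. The case $y=z$ gives $S=\emptyset$. At the cost of a factor 8, we may reflect and exchange coordinates so that $\delta=z-y$ has $\delta_1\ge\delta_2\ge0$ and $\delta_1>0$. Put $c=(y_1+y_2+z_1+z_2)/2$ and

$$\pi_i(\alpha)=\#\{a\in A:a_i<\alpha\}\in\{0,\dots,m\}.$$

The complement of $S$ contains all points with $a_1\ge z_1$, and $z$ is its median. Thus

$$\#\{a\in A:a_1>z_1\}\le\frac{m-|S|}{2}\le\#\{a\in A:a_1\ge z_1\}.$$

For two such minimizers, $|S'|>|S|$ therefore implies $z'_1\ge z_1$.

First consider the minimizers with $\delta_1=\delta_2$. For them,

$$S=\{a:a_1<z_1,\ a_2<z_2,\ a_1+a_2<c\}.$$

These sets are nested in $c$, so $\pi_1(z_1)$, $\pi_2(z_2)$ and $|S|$ determine $S$. By the monotonicity just proved, $\pi_1(z_1)+|S|$ determines both of its summands. This leaves $O(m^2)$ sets.

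Next consider those with $\delta_1>\delta_2$. Put $\alpha=(y_1+z_1-\delta_2)/2$ and $\beta=\alpha+\delta_2$. Then

$$S=\{a:a_1<\alpha\}\cup\{a:a_1<\beta,\ a_1+a_2<c\},$$

so $\pi_1(\alpha)$, $\pi_1(\beta)$ and $|S|$ determine $S$. Now $S$ contains all points with $a_1\le y_1$. As above, $|S'|>|S|$ implies $y'_1\ge y_1$. Since $\alpha+\beta=y_1+z_1$, it also implies that $\alpha'\ge\alpha$ or $\beta'\ge\beta$. Hence the pair $(\pi_1(\alpha)+|S|,\ \pi_1(\beta)+|S|)$ determines $|S|$, and then $S$. Again there are $O(m^2)$ sets. ■

## 4. Data Sets with Many Local Minimizers

Here, we construct data sets in which a center, after passing a data coordinate, gains or loses exactly the points needed to make it a median again.

### 4.1. The Clustering Problem

Let $n\ge3$, let $N$ be a positive integer and put $T=3nN$. Define the points

$$b^t=(t-T)\mathbf 1,\qquad t=-(2n-1)N,\dots,N.$$

For $i=1,\dots,n$ and $s\in\{-N+\frac12,-N+\frac32,\dots,N-\frac12\}$, define $c^{i,s}$ by

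$$c^{i,s}_i=-T-N-1,\qquad c^{i,s}_l=\frac{T-s}{n-1}\quad(l\ne i).$$

Let $B$ consist of all points $\pm b^t$ and $\pm c^{i,s}$. Then $|B|=8nN+2$.

**Proposition 7.** Let $u,v\in\{-N,\dots,N\}^n$ satisfy $\sum_i(u_i+v_i)=0$, and put $y=u-T\mathbf 1$ and $z=v+T\mathbf 1$. No point of $B$ is equidistant from $y$ and $z$. In each of the two clusters and each coordinate, $2nN$ points lie below the center, $2nN$ lie above it, and one agrees with it.

**Proof.** Every $b^t$ is strictly nearer to $y$, and every $-b^t$ is strictly nearer to $z$.

Since $n\ge3$, for $l\ne i$ we have $|c_l^{i,s}|\le(T+N)/2<T-N$. Thus both $c_l^{i,s}$ and $-c_l^{i,s}$ lie strictly between $y_l$ and $z_l$, while $c_i^{i,s}<y_i$. Consequently,

$$\begin{aligned}d(y,c^{i,s})-d(z,c^{i,s})&=2(T-s)-\sum_{l\ne i}(u_l+v_l)+(u_i-v_i-2T)\\&=2(u_i-s).\end{aligned}$$

Applying this identity to the pair $(-z,-y)$ gives

$$d(y,-c^{i,s})-d(z,-c^{i,s})=2(v_i+s).$$

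Neither difference vanishes. For each $i$, the center $y$ attracts $N-u_i$ points $c^{i,s}$ and $N-v_i$ points $-c^{i,s}$. These numbers sum to $2nN$ over $i$. Together with the points $b^t$, the cluster of $y$ has $4nN+1$ points.

In coordinate $i$, its points below $y_i$ are the $N-u_i$ attracted points $c^{i,s}$ and the $(2n-1)N+u_i$ points $b^t$ with $t<u_i$. Their total is $2nN$. Only $b^{u_i}$ agrees with $y$ in this coordinate. The statement for $z$ follows from $B=-B$. ■

Thus $2n$ integer parameters, subject to a single equation, give strict local minimizers. We now combine copies of $B$ and separate the values.

**Proposition 8.** Let $k\ge2$, $n\ge3$, $N\ge1$ and $R>0$. There is a set of $\lceil k/2\rceil(8nN+2)$ distinct points in $\mathbb R^n$ for which $f_k$ has at least

$$\left(\frac N{3n}\right)^{kn-\lceil k/2\rceil}$$

distinct local minimum values, each greater than $R\min f_k$. For even $k$, they are attained at strict local minimizers.

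**Proof.** Let $J$ contain the odd positive integers smaller than $k$, and also $k-1$. Then $|J|=\lceil k/2\rceil$, and the pairs $\{j,j+1\}$, $j\in J$, cover $\{1,\dots,k\}$. They are disjoint for even $k$. Take as data all the translates $B+(2j+1)T\mathbf 1$, $j\in J$, keeping repetitions for now.

Consider centers $x^j=2jT\mathbf 1+u^j$ with $u^j\in\{-N,\dots,N\}^n$ and

$$\sum_{i=1}^n(u_i^j+u_i^{j+1})=0,\qquad j\in J.\tag{9}$$

Choose all entries other than $u_1^{j+1}$, $j\in J$, as arbitrary integers of absolute value at most $N/(3n)$. Then (9) determines the remaining entries, and their absolute values are at most $2N/3$. This gives at least $(N/(3n))^{kn-|J|}$ choices.

All coordinates in $B$ have absolute value at most $T+2nN<2T-N$. So, coordinate by coordinate, a point of the $j$-th translate is nearer to $x^{j+1}$ than to any later center, and nearer to $x^j$ than to any earlier one. Proposition 7 therefore applies to each translate separately. Nearest centers are unique. In each cluster and coordinate, equally many points lie below and above the center, and one or two agree with it. For even $k$ there is only one such point.

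Move the lowest diagonal point of the first translate to $-\Lambda\mathbf 1$, with $\Lambda$ large. This preserves all these properties. As $\Lambda\to\infty$, the values at our centers tend to infinity. The global minimum stays bounded, since one center can be placed on the moved point. Fix $\Lambda$ so that all our values exceed $R\min f_k$.

Finally, perturb all data coordinates slightly so that they become linearly independent over $\mathbb Q$. For each choice of $u$, move $x_i^j$ to the new $i$-th coordinate of a point of its cluster that previously agreed with it. A sufficiently small perturbation preserves the finitely many strict inequalities above. The new centers are medians, and they are unique medians for even $k$. Proposition 1(b) gives the required local minimizers.

At each of them, $mf_k$ is an integer combination of the perturbed coordinates. For integers $|t|\le N$, consider the one or two points originally at $(2jT+t)\mathbf 1$. They always belong to cluster $j$, and the sum of the coefficients of their $i$-th coordinates has the sign of $t-u_i^j$. The coefficients thus determine $u$. By linear independence, the values are distinct. ■

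### 4.2. The Auxiliary Clustering Problem

For the auxiliary function, the bound of Proposition 2 is attained already by local minimizers.

**Proposition 9.** For every $n\ge1$ and $N\ge1$, there is a data set of $O(N)$ points, with repetitions, for which the origin is the unique minimizer of $f_1$, and both $\bar f_2$ and $f_2$ take at least $(2N+1)^n$ values at strict local minimizers.

**Proof.** Let $T$ be a sufficiently large integer. Take the following points.

1. For every $\sigma\in\{\pm1\}^n$ with $\sigma_1=1$ and every $s\in\mathbb Z+\frac12$ with $|s|<nN$, take two copies of
$$\big((T+s)/2,\,-(N+1)\sigma_2,\dots,-(N+1)\sigma_n\big).$$
2. For $t=-N,\dots,N$, take $2^{n-1}$ copies of $Te_1+t\mathbf 1$.
3. Take $2^{n-1}nN$ copies of $Te_1+(N+1)\mathbf 1$, and as many of $Te_1+(N+1)(1,-1,\dots,-1)$.
4. Take more copies of the origin than there are other points.

The origin is the unique median of every cluster containing the fourth group. In particular, $r_a=\|a\|_1$.

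Let $y=Te_1+u$ with $u\in\{-N,\dots,N\}^n$. The second and third groups are strictly nearer to $y$ than to the origin. For a point of the first group,

$$d(y,a)-\|a\|_1=\langle\sigma,u\rangle-s\ne0,\qquad \operatorname{sign}(y-a)=\sigma.$$

The sum of $\operatorname{sign}(y-a)$ over the attracted points of this group is therefore

$$2\sum_{\sigma:\,\sigma_1=1}\big(nN-\langle\sigma,u\rangle\big)\sigma=2^n(nNe_1-u).$$

The second group contributes $2^nu$, and the third contributes $-2^nnNe_1$. The total is zero, and in every coordinate some point of the second group agrees with $y$. So $y$ is the unique median of its cluster. Hence $(0,y)$ is a strict local minimizer of $f_2$, and $y$ is one of $\bar f_2=f_2(0,\cdot)$.

To separate the values, add a small number $\varepsilon_{t,i}$ to the $i$-th coordinate of all copies of $Te_1+t\mathbf 1$. Choose these numbers so that, together with 1, they are linearly independent over $\mathbb Q$. The minimizers persist, with $y_i$ increased by $\varepsilon_{u_i,i}$. The corresponding value of $m\bar f_2$ is a rational number plus

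$$2^{n-1}\sum_{t,i}\operatorname{sign}(t-u_i)\,\varepsilon_{t,i},$$

and so it determines $u$. ■

## 5. Critical Values and Partial Smoothing

The partial smoothing of [1] replaces each $|x_i^j-a_i|$ in $g_k$ by $((x_i^j-a_i)^2+\tau^2)^{1/2}$ and leaves $h_k$ unchanged. Denote the resulting difference by $\tilde f_k(x,\tau)$.

**Proposition 10.** Let $k\ge2$, $n\ge3$ and $N\ge1$. There is a set of $4knN+k$ distinct points for which $f_k$ has $N^{kn}$ critical points with distinct values, none of them Clarke stationary. Each is a limit of strict local minimizers of $\tilde f_k(\cdot,\tau)$ as $\tau\downarrow0$.

**Proof.** Let $T$ be large and $U=\{x:\ jT<x_i^j<jT+1\text{ for all }i,j\}$. For each $j$ and $i$, choose a set $Z_{j,i}$ of $N$ numbers in $(jT,jT+1)$, with all $knN$ numbers linearly independent over $\mathbb Q$. Put $j'=j+1$ for $j<k$, and $k'=k-1$.

For each $\zeta\in Z_{j,i}$, take two copies of the point $a$ whose $i$-th coordinate is $\zeta$ and whose other coordinates are $j'T-1$. For $x\in U$, its distance to $x^{j'}$ is $T+O(1)$. Its distance to any other center is at least $(n-1)T-O(1)$. Hence it belongs to cluster $j'$, and $\sigma=\operatorname{sign}(x^{j'}-a)\in\{\pm1\}^n$ is constant on $U$.

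For each such copy, add the point $j'T\mathbf 1+2\sigma$. It belongs to the same cluster and contributes the opposite gradient. Finally, add the points $(jT-1)\mathbf 1$, $j=1,\dots,k$. Then

$$mf_k(x)=\text{const}+\sum_{j,i}x_i^j\qquad\text{on }U.\tag{10}$$

Small changes of the coordinates not taken from the sets $Z_{j,i}$ make the points distinct and preserve the form (10).

Let $x_i^j\in Z_{j,i}$ for all $j,i$. These $N^{kn}$ points have distinct values, and by (10) none is Clarke stationary. At each of them, $m\,\partial g_k(x)$ is an axis-parallel cube of side 4. By (10), $m\,\partial h_k(x)$ is its translate by $(-1,\dots,-1)$. The cubes intersect, so $x$ is critical.

On $U$, we have $m\tilde f_k(x,\tau)=\text{const}+\sum_{j,i}\chi_i(x_i^j)$, where

$$\chi_i(s)=s+\sum_{a\in A}\left(\sqrt{(s-a_i)^2+\tau^2}-|s-a_i|\right).$$

Exactly two data points have $i$-th coordinate $\zeta\in Z_{j,i}$. Thus, for fixed $r>0$,

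$$\chi_i'(\zeta+r\tau)\longrightarrow\frac{2r}{\sqrt{1+r^2}}-1\qquad\text{as }\tau\downarrow0.$$

The limit is negative for $r=1/4$ and positive for $r=1$. For small $\tau$, the function $\chi_i$ is smooth and strictly convex on $[\zeta+\tau/4,\zeta+\tau]$. It therefore has a strict local minimizer inside this interval. Combining these minimizers over all coordinates completes the proof. ■

As a by-product, this example shows that [1, Proposition 8], which places all limits of subgradients of $\tilde f_k$ in $\partial f_k$, does not hold in general. Proposition 5 therefore cannot be applied to all limits of stationary points of the partially smoothed problems.

The bounds can now be combined.

**Corollary 1.** For every fixed $n\ge3$,

$$V_2^{\rm cr}(m,n)=\Theta(m^{2n}),\qquad V_2^{\rm Cl}(m,n)=\Theta(m^{2n-1}),\qquad V_2^{\rm inf}(m,n)=\Theta(m^{2n-1}).$$

For $n=1,2$, we have $V_2^{\rm inf}(m,n)=\Theta(m^n)$.

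**Proof.** The upper bounds are Propositions 2, 5 and 6. For the lower bounds, take $N$ proportional to $m$ in Propositions 8, 9 and 10. ■

**Corollary 2.** For fixed $k\ge2$ and $n\ge3$, we have $V_k^{\rm cr}(m,n)=\Theta(m^{kn})$ and $V_k^{\rm inf}(m,n)=\Omega(m^{kn-\lceil k/2\rceil})$. For fixed $n\ge1$, the worst-case number of stationary values of $\bar f_2$ is $\Theta(m^n)$ under each of the three conditions.

**Proof.** Combine Proposition 2 with Propositions 8, 9 and 10. ■

## 6. Conclusion

We compared three stationarity conditions for $L_1$-norm clustering by the number of values that they allow. For two clusters in fixed dimension $n\ge3$, passing from criticality to Clarke stationarity lowers the worst-case order from $m^{2n}$ to $m^{2n-1}$. The latter order is attained by strict local minimizers whose values exceed the optimum by any prescribed factor. Hence neither inf-stationarity nor any other necessary condition for local optimality lowers it further. These counts do not give lower bounds on running time, and inf-stationarity may still help on particular data sets.

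Two gaps remain. For $k\ge3$ and $n\ge3$, our bounds on the numbers of Clarke stationary and local minimum values differ by a factor of order $m^{\lceil k/2\rceil}$. For two clusters in the plane, we have placed the worst-case number of Clarke stationary values only between orders $m^2$ and $m^3$.

## References

[1] Bagirov, A.M., and Taheri, S. (2017), A DC optimization algorithm for clustering problems with $L_1$-norm, *Iranian Journal of Operations Research*, 8(2), 2–24.

[2] Bertoni, A., Goldwurm, M., Lin, J., and Pini, L. (2014), Size-constrained 2-clustering in the plane with Manhattan distance, *Proceedings of the 15th Italian Conference on Theoretical Computer Science*.

[3] Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley.

[4] Cuong, T.H., Yao, J.-C., and Yen, N.D. (2018), Qualitative properties of the minimum sum-of-squares clustering problem, arXiv:1810.02057.

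[5] Edelsbrunner, H. (1987), *Algorithms in Combinatorial Geometry*, Springer.

[6] Edelsbrunner, H., Valtr, P., and Welzl, E. (1997), Cutting dense point sets in half, *Discrete & Computational Geometry*, 17, 243–255.

[7] Feng, Z., and Yuan, Y. (2026), A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084.

[8] Inaba, M., Katoh, N., and Imai, H. (1994), Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, *Proceedings of the 10th Annual Symposium on Computational Geometry*, 332–339.

[9] Joki, K., and Bagirov, A.M. (2020), Bundle methods for nonsmooth DC optimization, In *Numerical Nonsmooth Optimization*, Springer.

[10] Krivulin, N. (2012), An analysis of the least median of squares regression problem, arXiv:1210.4963.

[11] Tian, L., and So, A.M.-C. (2025), Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.

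[12] Wendell, R.E., and Hurter, A.P. (1973), Location theory, dominance, and convexity, *Operations Research*, 21(1), 314–320.
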